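# The Order of Relaxation Needed for Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational M-estimation gives each observation an adaptive weight and obtains tractability by semidefinite relaxation. We ask how strong the relaxation must be for the robustness of the exact estimator to survive. For the sum-of-squares hierarchy with $n$ observations and $p$ features, the transition is abrupt. Without regularization, every order up to $p/2$ has value zero on *every* sample in general position and cannot reject a single outlier, while order $\lceil p/2\rceil+1$ rejects nearly $(n-p)/2$ gross outliers from an exact fit. Fixing the number $k$ of discarded observations helps, within limits: the order needed for bounded response to $k$ outliers lies between $kp/(4n)$ and $\min\{k+1,\lceil p/2\rceil\}$. It is therefore $\Theta(k)$ when $n=O(p)$, and $\Theta(p)$ for a fixed positive fraction of outliers. All bounds are unconditional.

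## 1 Introduction

A regression estimator can protect itself from outliers by choosing which observations to ignore, but this choice makes the fitting problem non-convex. Yu, Aslan and Schuurmans [1], building on [2], express the choice through adaptive weights, relax the problem to a semidefinite program, and refit with the relaxed weights. Their goal is *bounded response*: an arbitrary change to one observation should not move the estimate arbitrarily far.

Their analysis fixes both the relaxation and the regularization constant. It thus leaves open how much of the protection comes from the weights, and how much more a stronger relaxation would provide. The sum-of-squares hierarchy [3, 4] makes the question precise. *At what order does a relaxation of variational M-estimation begin to reject outliers, and how many can it reject?*

Low orders are known to work under additional assumptions. They give strong guarantees when the covariates have certifiably bounded moments [5, 6], or when the corrupted responses occur at random positions [7]. They are also often exact in experiments with compact parameter sets [8]. We work in the classical breakdown setting [9], where the design is only assumed to be in general position.

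Our main contribution is to locate the required order for the two formulations of [1].

- For the *penalized* formulation, we determine the threshold exactly when $p$ is even, and to within one when $p$ is odd. The lower bound holds on every design in general position, hence almost surely on Gaussian designs of any sample size.
- For the *trimmed* formulation, we give worst-case bounds that match up to constants in three regimes: fixed order, proportional dimension, and a fixed fraction of outliers.

In particular, the two formulations behave very differently once relaxed. For a single outlier, one needs order above $p/2$ and the other needs order one.

The closest earlier result is due to Gómez and Neto [10, Proposition 1]. They show that convexifying each weighted squared residual separately gives a trivial bound. Theorem 1 extends this failure to semidefinite relaxations that couple all observations, through degree $p$ in the weights. Peng, Fazlyab and Vidal [11] analyze the tightness of one relaxation for rotation search. Kurpisz, Leppänen and Mastrolilli [12] show that large coefficients can make the hierarchy fail on easy knapsack problems, which is a related phenomenon. The $1/p$ scale in our first-order guarantee is familiar from robust subspace recovery, and its proof adapts the trace argument associated with radial isotropic position [13].

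Complexity-theoretic hardness of robust estimation [13, 14, 15] is a separate matter. Our bounds concern one family of methods, and they apply even to instances that are easy by other means.

## 2 Preliminaries

A sample consists of $X\in\mathbb R^{n\times p}$, with rows $x_i^T$, and $y\in\mathbb R^n$, where $n>p$. The residuals are $r_i=y_i-x_i^T\theta$. The design is in *general position* if any $p$ rows are linearly independent. For $S\subseteq[n]$, we write $X_S,y_S$ for the corresponding rows and $1_S$ for the indicator vector. For weights $\eta$, put $z_i=1-\eta_i$, $\eta_S=\prod_{i\in S}\eta_i$ and $z_S=\prod_{i\in S}z_i$.

**Penalized estimation:** For the clipped loss $\min(1,r^2)$, the variational M-estimator [1, (14)] minimizes

$$
f_\lambda(\eta,\theta)=\sum_i\eta_ir_i^2+\sum_i(1-\eta_i)+\frac\lambda2\Big(\sum_i\eta_i\Big)\|\theta\|^2,\qquad \lambda\ge0. \tag{1}
$$

**Trimmed estimation:** Least trimmed squares [9], in the variational form [1, (17)], minimizes

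$$
f^{\rm trim}(\eta,\theta)=\sum_i\eta_ir_i^2\quad\text{subject to}\quad h(\eta):=\sum_i\eta_i-(n-k)=0. \tag{2}
$$

We always take $1\le k\le (n-p)/2$. Both objectives are affine in $\eta\in[0,1]^n$, so the weights may be taken in $\{0,1\}^n$.

**Robustness:** We use the definition of [1], extended to several outliers.

**Definition 1 (Bounded Response).** *An estimator has bounded response to $k$ outliers at a sample if all its possible outputs remain in one bounded set when any $k$ observations $(x_i,y_i)$ are replaced arbitrarily.*

In general position, the exact solution of (2) has this property throughout the stated range of $k$ [9].

## 3 A Hierarchy of Relaxations

Let $\mathcal P_{D,e}$ be the space of polynomials that are multilinear of degree at most $D$ in $\eta$ and have degree at most $e$ in $\theta$. Products are reduced using $\eta_i^2=\eta_i$.

**Relaxation:** A *pseudo-expectation of order* $d\ge1$ is a linear functional $\tilde E$ on $\mathcal P_{2d,2}$ such that

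$$
\tilde E[1]=1,\qquad \tilde E[q^2]\ge0\quad\text{for all }q\in\mathcal P_{d,1}.
$$

The penalized relaxation has value $R_d^{\rm pen}=\inf\tilde E[f_\lambda]$. The trimmed relaxation has value $R_d^{\rm trim}=\inf\tilde E[f^{\rm trim}]$, under the additional constraint

$$
\tilde E[hg]=0\quad\text{for all }g\in\mathcal P_{2d-1,2}.
$$

Each is a semidefinite program with a matrix of side $(p+1)\sum_{j\le d}\binom nj$. Order one uses the same monomials as [8].

**Rounding:** A solution supplies weights $\bar\eta=\tilde E[\eta]\in[0,1]^n$ and a *mean estimate* $\bar\theta=\tilde E[\theta]$. The *refitted estimate*, as in [1], minimizes the original objective over $\theta$ with $\eta$ fixed at $\bar\eta$. For Definition 1, the possible outputs of the trimmed relaxation are the mean estimates of all solutions within $1$ of its infimum.

**Scope:** Higher powers of $\theta$ would not improve the certified lower bounds.

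**Lemma 1.** *Let the $q_j$ have degree at most $d$ in $\eta$, and let $g$ have degree at most $2d-1$ in $\eta$. Allow any degree in $\theta$. If $f_\lambda-c=\sum_jq_j^2$, then $c\le R_d^{\rm pen}$. If $d\le k$ and $f^{\rm trim}-c=\sum_jq_j^2+hg$, then $c\le R_d^{\rm trim}$.* (Proved in Appendix A.)

The Geman–McClure and Leclerc losses replace $1-\eta_i$ in (1) by a function $\psi(\eta_i)$ with $\psi(0)=1$ and $\psi(1)=0$. A sum-of-squares certificate for either loss restricts on binary weights to a certificate for (1). Our upper bound on $R_d^{\rm pen}$ therefore limits those certificates too.

## 4 Properties

**Penalized relaxations:** The first result is an explicit bound for every sample.

**Theorem 1.** *Let $X$ be in general position and $d\le p/2$. Put $\Theta=\max_{|S|\le2d}\|X_S^+y_S\|$, where $X_S^+$ is the pseudoinverse. Then*

$$
0\le R_d^{\rm pen}\le4\,(9n/d)^{2d}\sqrt{dn\lambda}\;\Theta. \tag{3}
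$$

*If $\lambda=0$, the value is zero for every $y$. Along every minimizing sequence, all weights then tend to $1$ and the refitted estimate tends to ordinary least squares.* (Proved in Appendix B.1.)

Just above this order, the relaxation rejects almost as many gross outliers as can be identified at all.

**Theorem 2.** *Let $X$ be in general position, $\lambda=0$ and $d\ge\lceil p/2\rceil+1$. Let $y=X\theta^*+te$, where $e$ has $k\ge1$ nonzero entries and $n\ge p+2k+2$. As $t\to\infty$, we have $R_d^{\rm pen}\to k$. For any solutions with objective at most $k+o(1)$, the weights tend to $0$ on the support of $e$ and to $1$ elsewhere.* (Proved in Appendix B.2.)

**Regularization:** The relaxation in [1, (23)] lifts $\eta\eta^T/\|\eta\|_1$, so it is not literally a level of the hierarchy. With $K=XX^T$, $\lambda>0$ and $\ell^*(\nu)=\nu^2/4$, it is

$$
\min_{\substack{\eta\in[0,1]^n,\ M\succeq0\\ M\mathbf 1=\eta,\ \operatorname{tr}M\le1}}\ \sup_\nu\ \sum_i\big[1-\eta_i+\eta_i(y_i\nu_i-\ell^*(\nu_i))\big]-\frac{\nu^T(K\circ M)\nu}{2\lambda}. \tag{4}
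$$

It behaves like the low orders.

**Corollary 1.** *Let $X$ be in general position, $n\ge p+2$ and $d\le p/2$. Fix $\theta^*$. There are $c,c'>0$ such that the following hold for all small $\lambda>0$, when $y$ is obtained from $X\theta^*$ by adding $c\lambda^{-1/2}$ to its first entry.*

*(i) The exact minimizers $\theta$ of (1) lie in a bounded set independent of $\lambda$.*

*(ii) For the order-$d$ relaxation and for (4), every solution within $1/4$ of optimal gives a refitted estimate of norm at least $c'\lambda^{-1/2}$.*

(Proved in Appendix B.3.)

The regularizer alone forces $\|\theta\|\le\sqrt{2/\lambda}$ at any minimizer of (1) with $\eta\ne0$, by comparison with $\eta=0$. Thus relaxing and refitting does not improve the rate in $\lambda$ that regularization already provides. This is consistent with [1, Theorem 3], where $\lambda$ is fixed.

**Trimmed relaxations:** Prescribing the number of discarded observations changes the picture. However, once that number exceeds a constant multiple of $dn/p$, the relaxation can again be uninformative.

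**Theorem 3.** *Suppose $4dn/p\le k\le(n-p)/2$. There is a nonempty open set of designs in general position with the following property. For every $y\in\mathbb R^n$, every $\bar\theta\in\mathbb R^p$, and every $\bar\eta\in(0,1)^n$ with $\sum_i\bar\eta_i=n-k$, the order-$d$ trimmed relaxation has an optimal solution of value zero with*

$$
\tilde E[\eta]=\bar\eta,\qquad\tilde E[\theta]=\bar\theta.
$$

(Proved in Appendix C.)

On these designs, every mean estimate and every interior weight vector is optimal, whatever the responses. The exact estimator nevertheless has bounded response to $k$ outliers. In the other direction we have three guarantees.

**Theorem 4.** *At every sample in general position, the order-$d$ trimmed relaxation has bounded response to $k$ outliers if any of the following holds:*

*(i) $k<n/(p+1)$;*

*(ii) $d\ge k+1$;*

*(iii) $d\ge p/2$.*

(Proved in Appendix D.)

Let $d^*(n,p,k)$ be the least order that gives bounded response to $k$ outliers at all samples in general position. Theorems 3 and 4 yield

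$$
\frac{kp}{4n}<d^*(n,p,k)\le\min\{k+1,\lceil p/2\rceil\},\qquad d^*=1\ \text{ if }k<\frac n{p+1}. \tag{5}
$$

| Regime | Consequence of (5) |
|---|---|
| Fixed order, $n\ge2p$, large $p$ | The largest tolerable $k$ is $\Theta(n/p)$ |
| $n=O(p)$ | $d^*=\Theta(k)$ |
| $k/n$ bounded away from zero | $d^*=\Theta(p)$ |

Bounded response to one outlier may seem a weak goal. When $n=O(p)$, however, a bounded number of outliers is all that any fixed order can guarantee.

## 5 Conclusion

The robustness of a variational M-estimator does not pass automatically to its semidefinite relaxations. The unregularized penalized formulation detects nothing through order $p/2$. The trimmed formulation is useful from order one, but needs order proportional to $p$ to tolerate a fixed fraction of outliers in the worst case.

The bounds in (5) leave a gap when $p\ll n$ and $n/p\ll k\ll n$. In addition, the designs in Theorem 3 are close to degenerate, and we have not quantified how close. It would be useful to know how the required order depends on the conditioning of the retained rows.

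# Supplement

Appendix A collects basic facts. Appendix B treats the penalized formulation. Appendices C and D prove the lower and upper bounds for the trimmed formulation.

## A Basic Facts

**Lemma 2.** *Let $\Lambda$ be linear on $\mathcal P_{2d,2}$ and nonnegative on squares from $\mathcal P_{d,1}$. For $|T|\le2d$ and affine functions $a,b$ of $\theta$,*

$$
\Lambda[\eta_Tab]^2\le\Lambda[a^2]\,\Lambda[b^2].
$$

*If $i\in T$, the factor $\Lambda[a^2]$ may be replaced by $\Lambda[\eta_ia^2]$.*

*Proof.* Write $T=T_1\cup T_2$ with $|T_1|,|T_2|\le d$, and with $i\in T_1$ for the second claim. Cauchy–Schwarz bounds the left side by $\Lambda[\eta_{T_1}a^2]\Lambda[\eta_{T_2}b^2]$. The polynomials $1-\eta_{T_1}$, $1-\eta_{T_2}$ and $\eta_i-\eta_{T_1}$ equal their own squares. Hence $\Lambda$ is nonnegative on their products with $a^2$ or $b^2$, which gives both claims. ∎

Gottlieb's theorem [16] states that, for $0\le a\le b\le N-a$, the inclusion matrix between the $a$-subsets and $b$-subsets of $[N]$ has real rank $\binom Na$. We need two standard consequences.

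**Lemma 3.** *Let $g$ be multilinear in $N$ Boolean variables $\eta_i$, with coefficients in a finite-dimensional real vector space.*

*(i) If $g\ne0$ has degree exactly $m<N/2$, the degree-$(m+1)$ part of $(\sum_i\eta_i)g$ is nonzero.*

*(ii) If $\deg g\le m\le s\le N-m$, with $s$ an integer, and $g$ vanishes whenever $\sum_i\eta_i=s$, then $g=(\sum_i\eta_i-s)g'$ with $\deg g'\le m-1$.*

*Proof.* It suffices to treat scalar coefficients. Part (i) is Gottlieb's theorem with $(a,b)=(m,m+1)$.

For (ii), the case $(a,b)=(m,s)$ shows that the degree-$m$ monomials are independent on the slice. The polynomials of degree at most $m$ that vanish there thus form a space of dimension at most $\sum_{j<m}\binom Nj$. By (i), the stated multiples already form a subspace of that dimension. ∎

*Proof of Lemma 1.* At a feasible binary $\eta$, the objective is at most quadratic in $\theta$, and leading terms of squares cannot cancel. So every coefficient in $q_j$ of a $\theta$-monomial of degree at least two vanishes at all feasible $\eta$.

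In the penalized case these coefficients are zero. In the trimmed case, Lemma 3(ii) writes them as $h$ times polynomials of degree at most $d-1$, so their contributions can be moved into $hg$. All other terms are then at most quadratic in $\theta$, and the higher terms of $g$ can be dropped. Applying any feasible $\tilde E$ proves the claim. ∎

## B Penalized Relaxations

### B.1 Proof of Theorem 1

The idea is that any $2d$ observations can be interpolated, while a polynomial of degree $2d$ in the weights is determined by its values on sets of size at most $2d$.

Write $R=R_d^{\rm pen}$. The objective is a sum of squares from $\mathcal P_{1,1}$, so every pseudo-expectation satisfies

$$
0\le\sum_i(1-\bar\eta_i)\le\tilde E[f_\lambda]. \tag{6}
$$

Taking $\eta=0$ gives $R\le n$. Uniform binary weights and an independent Gaussian $\theta$ give a strictly feasible point. Semidefinite duality therefore provides a vector $q$ with entries in $\mathcal P_{d,1}$ such that

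$$
f_\lambda-R=\|q\|^2,\qquad q(\eta,\theta)=\sum_{|T|\le d}\eta_T\,(a_T+B_T\theta).
$$

Compare the terms quadratic in $\theta$ at $\eta=1_U$. For every $v\in\mathbb R^p$,

$$
\Big\|\sum_{T\subseteq U}B_Tv\Big\|^2=\|X_Uv\|^2+\frac{\lambda|U|}2\|v\|^2 .
$$

Möbius inversion over the subsets of $T$ now gives

$$
X_Tv=0\quad\Longrightarrow\quad\|B_Tv\|\le2^{|T|}\sqrt{d\lambda}\,\|v\|. \tag{7}
$$

For $|S|\le2d$, let $\theta_S=X_S^+y_S$, with $\theta_\emptyset=0$. By general position, $\theta_S$ interpolates the observations in $S$. If $T\subseteq S$, then $\theta_S-\theta_T$ is the projection of $\theta_S$ onto $\ker X_T$, and so has norm at most $\Theta$. Define

$$
Q(\eta)=\sum_{|T|\le d}\eta_T\,(a_T+B_T\theta_T),\qquad\delta=9^d\sqrt{d\lambda}\,\Theta .
$$

By (7) and the identity $\sum_{T\subseteq S}2^{|T|}=3^{|S|}$,

$$
\|Q(1_S)-q(1_S,\theta_S)\|\le\delta\qquad(|S|\le2d).
$$

If $\delta>1$, the right side of (3) exceeds $n$ and there is nothing to prove. Assume $\delta\le1$. For $|S|\le2d$,

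$$
\|q(1_S,\theta_S)\|^2=n-|S|-R+\frac{\lambda|S|}2\|\theta_S\|^2 .
$$

The last term is at most $\delta^2$ and is zero for $S=\emptyset$. In particular, $\|q(1_S,\theta_S)\|\le\sqrt n$. Hence the polynomial

$$
G(\eta)=\|Q(\eta)\|^2-\Big(n-\sum_i\eta_i-R\Big)
$$

satisfies $|G(1_S)|\le2\sqrt n\,\delta+2\delta^2\le4\sqrt n\,\delta$ for $|S|\le2d$.

Since $G$ has degree at most $2d$, Möbius inversion bounds each of its coefficients by $4^d\cdot4\sqrt n\,\delta$. Evaluating at the all-ones vector gives

$$
R\le G(\mathbf 1)\le4\sqrt n\,\delta\,4^d\sum_{j\le2d}\binom nj\le4\sqrt n\,\delta\,(en/d)^{2d}.
$$

As $3e<9$, this proves (3). For $\lambda=0$, (6) forces $\bar\eta\to\mathbf 1$ along every minimizing sequence. Weighted least squares is continuous at $\mathbf 1$ because $X$ has full column rank. ∎

### B.2 Proof of Theorem 2

Let $O$ be the support of $e$, and put $C=[n]\setminus O$, $m=n-k$ and $p'=2\lceil p/2\rceil$. The point $(1_C,\theta^*)$ has objective $k$.

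Consider solutions with objective at most $k+o(1)$. Their moments in $\eta$ are bounded by Lemma 2. Let $\mu$ be any subsequential limit of these moments.

Fix $o\in O$ and $T\subseteq C$ with $|T|=p'$. Write $x_o=\sum_{i\in T}c_ix_i$. Then, identically in $\theta$,

$$
r_o-\sum_{i\in T}c_ir_i=te_o .
$$

For $i\in T\cup\{o\}$, Lemma 2 gives $\tilde E[\eta_o\eta_Tr_i]^2\le\tilde E[\eta_ir_i^2]\le k+o(1)$. Multiplying the identity by $\eta_o\eta_T$ therefore shows that $\mu[\eta_o\eta_T]=0$. With $s=\sum_{i\in C}\eta_i$, summation over $T$ yields

$$
\mu\Big[\eta_o\binom s{p'}\Big]=0. \tag{8}
$$

The univariate polynomial $p'-s+\binom s{p'}$ is nonnegative on $\mathbb R$:

- For $s\le0$ or $p'-1\le s\le p'$, both $p'-s$ and $\binom s{p'}$ are nonnegative, since $p'$ is even.
- For $0\le s\le p'-1$, we have $|\binom s{p'}|\le1\le p'-s$.
- For $s\ge p'$, we have $\binom s{p'}\ge s-p'+1$.

It is thus a sum of squares of polynomials of degree at most $p'/2\le d-1$. Multiplying by $\eta_o$ and using (8) gives $\mu[\eta_o(p'-s)]\ge0$.

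Since $d\ge2$, we also have $\mu[z_oz_i]\ge0$. It follows that

$$
\mu[m-s]\ge\mu[\eta_o(m-s)]\ge(m-p')\,\mu[\eta_o].
$$

On the other hand, (6) gives

$$
\mu[m-s]\le\sum_{o\in O}\mu[\eta_o]\le k\max_{o\in O}\mu[\eta_o].
$$

Because $m-p'>k$, every $\mu[\eta_o]$ is zero, and then $\mu[m-s]=0$. Hence $\bar\eta\to1_C$. Applying (6) to nearly optimal solutions gives $R_d^{\rm pen}\to k$. ∎

### B.3 Proof of Corollary 1

(i) Discarding observation 1 and taking $\theta^*$ gives objective below $2$ for small $\lambda$. Any minimizing $\theta$ can be paired with binary weights, and these discard at most one observation. At least $n-2\ge p$ unperturbed observations then have squared residual below $2$. General position bounds $\theta$.

(ii) We first bound the value of (4). Put $\Theta_1=\max_i|y_i|/\|x_i\|\le\Theta$ and $\delta=\Theta_1\sqrt{n\lambda/2}$. If $0<\delta\le1/2$, take

$$
\eta=(1-\delta)\mathbf 1,\qquad M=(1-\delta)\frac{\mathbf 1\mathbf 1^T}n+\frac\delta{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big).
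$$

This pair is feasible and $M\succeq(\delta/n)I$. The Schur product theorem gives $K\circ M\succeq(\delta/n)\operatorname{diag}(K)$. Using $\ell^*\ge0$ and maximizing over each $\nu_i$ bounds the value by

$$
n\delta+\frac{\lambda n^2\Theta_1^2}{2\delta}=2n\delta .
$$

Taking $\nu=0$ shows that the objective of (4) is always at least $\sum_i(1-\eta_i)$.

For the perturbed sample, $\sqrt\lambda\,\Theta=O(\sqrt\lambda+c)$. Choose $c$ small, and then $\lambda$ small. By (3) and the preceding bound, both relaxations have value at most $1/4$. Any solution within $1/4$ of optimal therefore has all weights at least $1/2$.

With $W=\operatorname{diag}(\bar\eta)$, the refitted estimate satisfies

$$
\Big(X^TWX+\frac\lambda2\|\bar\eta\|_1I\Big)\hat\theta=X^TWy .
$$

The matrix has bounded norm as $\lambda\to0$. The right side has norm at least $\tfrac12c\lambda^{-1/2}\|x_1\|-O(1)$. ∎

## C Non-robustness of Trimmed Relaxations

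We prove Theorem 3. We start with a block diagonal design in which any one block can be discarded entirely, so that the parameter is not identifiable. A perturbation into general position restores identifiability. We show that the zero-loss solutions survive the perturbation as pseudo-expectations.

### C.1 The Base Design

Let $b=\lfloor p/(2d)\rfloor$ and $w=\lceil n/b\rceil$. The hypotheses imply $p>8d$, so $b\ge2p/(5d)$. Thus $n/b+d\le3.5\,dn/p\le k$. Since $k$ and $d$ are integers,

$$
w+d\le k,\qquad n-2w\ge p+2d\ge4d. \tag{9}
$$

Divide the columns into $b$ blocks of size at least $2d$, and the rows into $b$ blocks of size at most $w$. Choose a block diagonal $X_0$ with generic entries in its diagonal blocks. Any $2d$ rows of $X_0$ are independent. Put $\mathcal D_0=(X_0,0)$.

For a sample $\mathcal D=(X,y)$ near $\mathcal D_0$, let $A_T=\{\theta:X_T\theta=y_T\}$. For $D\le2d$, define

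$$
I_{D,e}(\mathcal D)=\Big\{\sum_{|T|\le D}\eta_Tg_T(\theta)\in\mathcal P_{D,e}:\ g_T\text{ vanishes on }A_T\text{ for every }T\Big\}.
$$

For $|T|\le2d$, the set $A_T$ is a nonempty affine space of codimension $|T|$, and the orthogonal projection $\Pi_T$ onto it depends continuously on $\mathcal D$. The polynomials vanishing on $A_T$ form the kernel of the constant-rank map $g\mapsto g\circ\Pi_T$. Hence $I_{D,e}(\mathcal D)$ has constant dimension and varies continuously.

Since $A_{T\cup U}\subseteq A_T$, we also have

$$
I_{D,e}\,\mathcal P_{D',e'}\subseteq I_{D+D',e+e'}\qquad(D+D'\le2d).
$$

Define

$$
N(\mathcal D)=I_{d,1}(\mathcal D)+h\mathcal P_{d-1,1},\qquad L(\mathcal D)=I_{2d,2}(\mathcal D)+h\mathcal P_{2d-1,2}.
$$

Then

$$
N(\mathcal D)\,\mathcal P_{d,1}\subseteq L(\mathcal D),\qquad f^{\rm trim}\in L(\mathcal D). \tag{10}
$$

Every element of $L(\mathcal D_0)$ vanishes on the set of zero-loss solutions

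$$
\Sigma=\{(1_S,\theta):|S|=n-k,\ (X_0)_S\theta=0\}.
$$

### C.2 Two Algebraic Lemmas

**Lemma 4.** *Every $q\in\mathcal P_{d,1}$ that vanishes on $\Sigma$ belongs to $N(\mathcal D_0)$.*

*Proof.* Split $q$ into its part constant in $\theta$ and its parts linear in each block of $\theta$. The space $\ker(X_0)_S$ is a product over the blocks, so each part vanishes on $\Sigma$. The constant part belongs to $h\mathcal P_{d-1,0}$ by Lemma 3(ii).

We may therefore assume that $q$ is linear in one block, whose row set is $W$. Write

$$
q=\sum_{T\subseteq W,\ |T|\le d}\eta_T\,g_T(\eta_{\rm out},\theta),
$$

where $\eta_{\rm out}$ lists the weights outside $W$, and $g_T$ has degree at most $d-|T|$ in these weights. Call $T$ *bad* if $g_T(\eta_{\rm out},\Pi_T\theta)$ is not identically zero. If no set is bad, then $q\in I_{d,1}$.

Otherwise, choose a bad $T$ of least size. Evaluate $q$ at points of $\Sigma$ where $S\cap W=T$ and $\theta\in A_T$ is supported on this block. Terms indexed by proper subsets of $T$ vanish, because those subsets are not bad. Thus $g_T(\eta_{\rm out},\Pi_T\theta)$ vanishes on the slice

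$$
\sum_{i\notin W}\eta_i=s,\qquad s=n-k-|T|.
$$

By (9), we have $d-|T|\le s\le n-|W|-(d-|T|)$. Lemma 3(ii) gives

$$
g_T(\eta_{\rm out},\Pi_T\theta)=\Big(\sum_{i\notin W}\eta_i-s\Big)g'(\eta_{\rm out},\Pi_T\theta),
$$

where $g'$ is linear in the same block and has degree at most $d-|T|-1$ in the weights. Now

$$
h\eta_T=\eta_T\Big(\sum_{i\notin W}\eta_i-s\Big)+\sum_{i\in W\setminus T}\eta_{T\cup\{i\}} .
$$

Subtract $h\eta_Tg'(\eta_{\rm out},\Pi_T\theta)\in N(\mathcal D_0)$ from $q$. The result still belongs to $\mathcal P_{d,1}$ and vanishes on $\Sigma$. The set $T$ is no longer bad, and the only other coefficients that change belong to larger sets. Finitely many repetitions remove all bad sets. ∎

**Lemma 5.** *Near $\mathcal D_0$, the space $L(\mathcal D)$ has constant dimension and varies continuously.*

*Proof.* The quotient $L/I_{2d,2}$ is the image of multiplication by $h$, viewed as a map

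$$
\mathcal P_{2d-1,2}/I_{2d-1,2}\longrightarrow\mathcal P_{2d,2}/I_{2d,2}.
$$

These maps vary continuously with $\mathcal D$, and injectivity is an open condition. It suffices to prove injectivity at $\mathcal D_0$.

At $\mathcal D_0$, each $A_T$ is a product of linear subspaces, one per block. A polynomial vanishes on it exactly when all its components that are homogeneous in each block do. Multiplication by $h$ preserves these components. We may therefore consider a single component $g$. It involves at most two blocks of $\theta$, and we let $W$ be the union of their row sets.

For polynomials in these blocks, vanishing on $A_T$ depends only on $T\cap W$. Let $J$ consist of the polynomials $\sum_{T\subseteq W}\eta_Tg_T(\theta)$ of the given homogeneity for which each $g_T$ vanishes on $A_T$. This space is closed under multiplication by $\eta_i$ for $i\in W$.

Regard $g$ as a polynomial in $\eta_{\rm out}$ with coefficients taken modulo $J$. It is zero exactly when $g\in I_{2d-1,2}$. Suppose it is nonzero, of degree $m\le2d-1$. The degree-$(m+1)$ part of $hg$ is that of $(\sum_{i\notin W}\eta_i)g$. By (9), $2m<n-|W|$, so this part is nonzero by Lemma 3(i). Hence $hg\notin I_{2d,2}$. ∎

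### C.3 The Perturbation

The space $N(\mathcal D_0)$ is graded by degree in $\theta$. Choose a complement $\mathcal C=\mathcal C_0\oplus\mathcal C_1$ to it in $\mathcal P_{d,1}$, with $\mathcal C_j$ homogeneous of degree $j$ in $\theta$.

The functions

$$
1,\ \eta_1,\dots,\eta_{n-1},\ \theta_1,\dots,\theta_p \tag{11}
$$

are linearly independent on $\Sigma$, because $0<k<n$ and any block can be discarded entirely. They are therefore independent modulo $L(\mathcal D_0)$.

By continuity and Lemma 5, there is an open neighborhood $\mathcal U$ of $\mathcal D_0$ on which:

- $L(\mathcal D)$ varies continuously;
- the functions (11) are independent modulo $L(\mathcal D)$;
- $\mathcal C+N(\mathcal D)=\mathcal P_{d,1}$.

Call a functional $E$ *stable for* $\mathcal D\in\mathcal U$ if $E[1]=1$, $E$ annihilates $L(\mathcal D)$, and $E[q^2]>0$ for all nonzero $q\in\mathcal C$. Stable functionals have two properties.

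*They are optimal solutions of value zero.* Write $q\in\mathcal P_{d,1}$ as $q'+q''$, with $q'\in\mathcal C$ and $q''\in N(\mathcal D)$. By (10), $E[q^2]=E[(q')^2]\ge0$ and $E[f^{\rm trim}]=0$. The constraints involving $h$ hold by the definition of $L$.

*They persist under small changes of the sample and of the prescribed first moments.* A continuous local basis of $L(\mathcal D)$, together with (11), defines a continuous system of independent linear constraints on $E$. The least-norm correction needed to meet nearby constraints tends to zero with the change. Positive definiteness on $\mathcal C$ is preserved by a small enough correction.

We apply persistence twice. First let $E_0$ be the expectation obtained by drawing $S$ uniformly among sets of size $n-k$, and then drawing a standard Gaussian $\theta$ in $\ker(X_0)_S$. If $E_0[q^2]=0$, then $q$ vanishes on $\Sigma$. Lemma 4 thus shows that $E_0$ is stable for $\mathcal D_0$. Consequently, for every $X$ in an open neighborhood of $X_0$, there is a functional $E_1$ stable for $(X,0)$. The designs in general position form a nonempty open subset of this neighborhood. Fix any such $X$.

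Next fix $y$, $\bar\theta$ and $\bar\eta$ as in the theorem. The vector $\bar\eta$ lies in the relative interior of the convex hull of $\{1_S:|S|=n-k\}$. It is therefore the mean of a distribution $\mu$ with full support on that set. Define $E_2$ by degree in $\theta$: it is expectation under $\mu$ in degree zero, it is zero in degree one, and it equals $E_1$ in degree two.

The space $L(X,0)$ is graded, and its degree-zero part consists of multiples of $h$. So $E_2$ annihilates it. For nonzero $q=q_0+q_1\in\mathcal C$,

$$
E_2[q^2]=\mu[q_0^2]+E_1[q_1^2]>0,
$$

because a nonzero $q_0\in\mathcal C_0$ cannot vanish on the whole slice, by Lemma 4. Thus $E_2$ is stable for $(X,0)$, with first moments $(\bar\eta,0)$.

For small $t>0$, persistence gives a functional $E_3$ stable for $(X,ty)$, with first moments $(\bar\eta,t\bar\theta)$. The value of the last weight follows from $E_3[h]=0$. Finally, set

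$$
\tilde E[g(\eta,\theta)]=E_3[g(\eta,\theta/t)].
$$

This is a feasible solution for $(X,y)$, with value zero and first moments $(\bar\eta,\bar\theta)$. ∎

## D Robustness of Trimmed Relaxations

We prove Theorem 4. Let $(X,y)$ be the original sample. After a replacement of $k$ observations, let $C$ be the set of the other $n-k$. The point $(1_C,0)$ shows that the relaxed value is at most $\|y\|^2$.

We show that $\tilde E\|\theta\|^2$ is uniformly bounded over all replacements and all feasible solutions with objective at most $\|y\|^2+1$. This suffices because $\|\tilde E\theta\|^2\le\tilde E\|\theta\|^2$.

Suppose instead that $\tilde E\|\theta\|^2\to\infty$ along a sequence. Pass to a subsequence on which $C$ is fixed. For $i\in C$,

$$
\tilde E[\eta_i(x_i^T\theta)^2]\le2\tilde E[\eta_ir_i^2]+2y_i^2,
$$

which is bounded. By Lemma 2, the functionals $\tilde E/\tilde E\|\theta\|^2$ have a subsequential limit $\Lambda$. It is nonnegative on squares from $\mathcal P_{d,1}$, annihilates $h\mathcal P_{2d-1,2}$, and satisfies $\Lambda[\|\theta\|^2]=1$.

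For a polynomial $g$ in the weights, put $V[g]=\Lambda[g\,\theta\theta^T]$. Then $\operatorname{tr}V[1]=1$, and $V[g^2]\succeq0$ when $\deg g\le d$. Since $\Lambda[\eta_i(x_i^T\theta)^2]=0$ for $i\in C$, Lemma 2 gives

$$
V[\eta_T]\,x_i=0\qquad(i\in T\cap C,\ |T|\le2d). \tag{12}
$$

Each hypothesis of the theorem now leads to a contradiction.

### D.1 Case (i)

Put $V=V[1]$, $V_i=V[z_i]$ and $m=\operatorname{rank}V\ge1$. Then $0\preceq V_i\preceq V$ and $\sum_iV_i=kV$. By (12), $V_ix_i=Vx_i$ for $i\in C$.

By general position, at most $p-m$ rows indexed by $C$ lie in $\ker V$. For every other $i\in C$, the vector $V^{1/2}x_i$ is an eigenvector with eigenvalue $1$ of the positive semidefinite matrix $(V^+)^{1/2}V_i(V^+)^{1/2}$. Summing the traces of these matrices over all $i$ gives

$$
km\ge n-k-(p-m).
$$

Hence $n\le k+p+(k-1)m\le k(p+1)$, contradicting (i).

### D.2 Case (ii)

Fix $U\subseteq[n]$ with $|U|=k$. The identity $-hz_U=\sum_{i\notin U}z_Uz_i$ gives

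$$
\sum_{i\notin U}V[z_Uz_i]=0.
$$

Since $d\ge k+1$, each summand is positive semidefinite and hence zero. Together with (12), this yields

$$
V[z_U]x_i=V[z_Uz_i]x_i+V[z_U\eta_i]x_i=0\qquad(i\in C\setminus U).
$$

There are at least $n-2k\ge p$ such rows, so $V[z_U]=0$.

Finally, $\sum_{|U|=k}z_U=\binom{k-h}k$ differs from $1$ by $h$ times a polynomial of degree $k-1$. Therefore $V[1]=0$, a contradiction.

### D.3 Case (iii)

Put $\mu[g]=\operatorname{tr}V[g]$, so that $\mu[1]=1$. By (12) and general position, $\mu[\eta_T]=0$ for every $p$-subset $T$ of $C$. Let

$$
u=\sum_{i\in C}\eta_i-p=h+(n-2k-p)+\sum_{i\notin C}z_i .
$$

We have $\mu[u^j]\ge0$ for $0\le j\le2d$. For even $j$, this is positivity on a square. For odd $j$, substitute the last expression for one factor of $u$. The term containing $h$ vanishes, and the others are nonnegative multiples of squares of polynomials of degree at most $(j+1)/2\le d$.

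On binary weights,

$$
p!\sum_{T\subseteq C,\ |T|=p}\eta_T=(u+1)(u+2)\cdots(u+p).
$$

Applying $\mu$ to the left side gives zero. The right side is a polynomial in $u$ of degree $p\le2d$, with positive coefficients and constant term $p!$, so applying $\mu$ gives at least $p!$. This contradiction completes the proof. ∎
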